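# The Causal Content of Transmission Channels in Linear Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission channel analysis (TCA) splits an impulse response into channels using one identified shock. These channels are chains of predictions, and they change with the variances of the other shocks. We determine what they say about causation in linear simultaneous systems with nonsingular impact matrices and possibly date-dependent coefficients. Each admissible assignment of equations to variables, date by date, defines causal channel effects that involve no variances. We prove that one probability distribution over assignments reproduces the TCA effect of every channel satisfying an explicit separability condition. Neither TCA nor any other method using the same information can enlarge this class, and outside it TCA can have the opposite sign to every causal effect. For separable channels, the sharp bounds on TCA over date-specific shock variances are the smallest and largest causal effects. For channels through consecutively ordered mediators, one identified shock also bounds the variance of the causal effects, and generically determines it.

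## 1 Introduction

Macroeconomists who ask how much of a shock passes through interest rates or investment are asking a causal question. Wegner, Lieb, Smeekes and Wilms (2024, henceforth WLSW) answer a predictive version of it. Their transmission channel analysis (TCA) orders the variables, rewrites the equilibrium as a directed acyclic graph, and sums products of coefficients over a chosen set of paths. It needs only the reduced form and one identified shock.

WLSW are explicit about two limitations. Edges between endogenous variables are regression coefficients, so channels are given no causal meaning. The decomposition also depends on the variances of all shocks, a problem that they leave open as calling for a different theory. Other approaches do not remove these difficulties. Shutting down a variable with offsetting shocks (Bernanke, Gertler and Watson, 1997; Sims and Zha, 2006; McKay and Wolf, 2023) requires further identified shocks, and a decision about which shock belongs to that variable. Equilibrium itself does not make that decision (Dogra, 2024). Dufour and Wang (2025) obtain causal contributions from one shock, but they hold all other variables fixed through the date of the intervention, which leaves transmission within a period aside.

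This paper shows that the two limitations have a common source. Once each variable is assigned an equation, interventions are well defined and every path has a causal effect that involves no variances. A simultaneous system admits many such assignments. The shock variances determine how TCA weights them.

The first contribution is a representation theorem. We define a class of *separable* channels by a condition on four nodes at a time. In every linear system with nonsingular impact matrices, the TCA effects of all separable channels are averages of their causal effects. The weights are non-negative and common to all shocks, outcomes and horizons. The average runs over assignments that may differ across dates. Every channel in the applications of WLSW is separable.

The second contribution is the converse. No other channel can join the separable ones in such a representation, provided that, beyond the impact horizon, coefficients may depend on the date. Nor can a different method do better: any function of the reduced form and the shock's responses that always stays within the range of causal effects equals TCA. For the impact effect through a set of mediators the boundary is simple. If the mediators are ordered consecutively, TCA is an average of causal effects. Otherwise, there is a structural vector autoregression (SVAR) in which every causal effect is positive and TCA is negative.

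The third contribution concerns the variance problem. For a separable channel, the sharp bounds on TCA over all date-specific shock variances are the smallest and the largest causal effect. Such a channel is therefore free of variances exactly when all assignments agree on it. For generic impact matrices, this equivalence holds for every channel.

The fourth contribution measures how much the assignments disagree. For channels through consecutive mediators, we compute an upper bound on the variance of the causal effects from the inputs of TCA alone. For generic impact matrices the bound is exact.

The question is that of Imbens and Angrist (1994) and, for impulse responses, of Kolesár and Plagborg-Møller (2025): when is a convenient estimand a convex average of causal effects? Here the heterogeneity is across assignments of equations to variables, a notion that goes back to Simon (1953) and Strotz and Wold (1960); see also Blom, van Diepen and Mooij (2021). The two-variable case is the supply and demand argument of Working (1927).

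The proofs use two known tools. A single regression is a determinant-weighted average of exactly determined fits (Jacobi, 1841; Ben-Tal and Teboulle, 1990), whose second moments were studied by Dereziński and Warmuth (2017). The weights for nested sets of regressors can be coupled (Lyons, 2003), a fact that Shah and Urschel (2026) use to bound entry growth in Gaussian elimination. A channel effect, however, multiplies coefficients from different regressions, and products do not commute with averages. What is new here is the determination of which channels survive the averaging.

Section 2 gives two examples. Section 3 sets up the framework and Section 4 states the results. Section 5 returns to the applications of WLSW, and Section 6 concludes. Appendix A contains the proofs.

## 2 Causal Channels in Two Simple Models

**Two variables.** Let output $x_1$ and inflation $x_2$ satisfy a demand curve and a Phillips curve,
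$$x_1=-\alpha x_2+u_1,\qquad x_2=\lambda x_1+u_2,$$
with $\alpha,\lambda>0$ and uncorrelated disturbances of variances $d_1,d_2$. To set output by intervention, one equation must give way. If it is the demand curve, output affects inflation with coefficient $\lambda$. If it is the Phillips curve, the coefficient is $-1/\alpha$. TCA uses the regression coefficient
$$w\lambda+(1-w)(-1/\alpha),\qquad w=\frac{d_1}{d_1+\alpha^2d_2}.$$
This averages the two causal answers, and it moves from one to the other as the variances change.

**Four variables.** The pattern does not extend to every channel. Consider
$$x_1=x_2+x_3+x_4+u_1,\quad x_2=-2x_4+u_2,\quad x_3=2x_4+u_3,\quad x_4=u_4, \tag{1}$$
with variances $(16,16,4,1)$. The solution is $x_k=\theta_ku$, where
$$\theta_1=(1,1,1,1),\quad\theta_2=(0,1,0,-2),\quad\theta_3=(0,0,1,2),\quad\theta_4=(0,0,0,1).$$
Write $B_{lk}$ for the coefficient on the edge $x_k\to x_l$. For a shock that moves $x_1$ by one unit, the effect on $x_4$ through $x_1$ but not $x_3$ is
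$$\chi=B_{41}+B_{42}B_{21}.$$

Suppose equation $a$ is assigned to $x_1$ and equation $b\neq a$ to $x_4$. Setting $x_1$ means releasing $u_a$, so $B_{21}=0,1,0,-2$ for $a=1,2,3,4$. Once $x_1,x_2,x_3$ are set, equation $b$ determines $x_4$. Hence $(B_{41},B_{42})$ is $(1,-1)$ for $b=1$, is $(0,-\tfrac12)$ for $b=2$, and is zero otherwise. It follows that $\chi\in\{0,1,3\}$ under every assignment.

TCA regresses $x_2$ on $x_1$, with slope $14/37$. It then regresses $x_4$ on the other variables, with fitted value $(x_1-3x_2+7x_3)/37$. Thus
$$\hat\chi=\frac1{37}-\frac3{37}\cdot\frac{14}{37}=-\frac5{1369}<0. \tag{2}$$
The reason is that a product of two averages gives weight to the impossible pair $a=b=2$, in which one equation is both deleted and used.

The reversal can be made strict. Replacing $x_4$ by $x_4+x_1/400$ adds $1/400$ to $B_{41}$ under TCA and under every assignment. All causal effects are then positive, while the TCA effect is still negative.

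## 3 The General Framework

### 3.1 Dynamic Models and Transmission Effects

Let $x_t\in\mathbb R^K$, $t=0,\dots,h$, collect the variables in the researcher's transmission ordering. Let $\xi$ be the shock of interest. An *economy* is a system
$$x_t=\sum_{s<t}C_{ts}x_s+v_t\xi+\Theta_tu_t. \tag{3}$$
The following assumption is maintained throughout.

**Assumption 1.** Each $\Theta_t$ is nonsingular. The disturbances $u_t$ are serially uncorrelated, with diagonal, positive definite covariance matrices $D_t$.

Multiplying (3) by $\Theta_t^{-1}$ gives $K$ structural equations per date, and $u_{k,t}$ appears only in equation $k$. We write $\Sigma_t=\Theta_tD_t\Theta_t'$, and stack the coefficients as $C$ and $v$. We also write $[l]=\{1,\dots,l\}$, and $X_{R,S}$ for the submatrix of $X$ with rows $R$ and columns $S$.

Any unit lower-triangular matrices $M=(M_0,\dots,M_h)$ turn (3) into a recursive system,
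$$x_t=(I-M_t)x_t+\sum_{s<t}M_tC_{ts}x_s+M_tv_t\xi+M_t\Theta_tu_t. \tag{4}$$
The nodes of its graph are the shock, followed by the variables in order of date and position. The edge coefficients are the entries of $I-M_t$, $M_tC_{ts}$ and $M_tv_t$, and may be zero. A path is an increasing sequence of nodes from the shock to an outcome $y$. We identify it with its set of nodes.

A *channel* is a set of paths to $y$, described by its indicator $f$. Its effect is
$$\tau(f;M)=\sum_pf(p)\prod_{\text{edges of }p}(\text{edge coefficient}).$$
For every $M$, the effects of all paths add up to the impulse response of $y$. TCA chooses the unique $\hat M_t$ for which $\hat M_t\Sigma_t\hat M_t'$ is diagonal. We write $\hat\tau(f)=\tau(f;\hat M)$.

This covers the structural VARMA model of WLSW, $A_0y_t=\sum_iA_iy_{t-i}+\sum_j\Psi_j\varepsilon_{t-j}+\varepsilon_t$. For shock $i$, take $\Theta_t=A_0^{-1}$, $C_{ts}=A_0^{-1}A_{t-s}$, $v_t=A_0^{-1}\Psi_te_i$ with $\Psi_0=I$, and $D_t=I$. If $A_0=QL$ is their QL decomposition, then $\hat M_t=\operatorname{diag}(L)^{-1}L$, and (4) has exactly their path coefficients.

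### 3.2 Assignments and Causal Channels

**Definition 1.** Let $\pi=(\pi_0,\dots,\pi_h)$ be permutations of $[K]$, where equation $\pi_t(l)$ is attached to variable $l$ at date $t$. Put $S_{t,l}=\{\pi_t(1),\dots,\pi_t(l)\}$. We call $\pi$ an *assignment* if $(\Theta_t)_{[l],S_{t,l}}$ is nonsingular for all $t$ and $l$.

The condition says that the first $l$ variables can be set to any values by deleting their equations, that is, by letting their disturbances adjust. Assignments exist by Laplace expansion. If every $\pi$ is an assignment, the economy is in *general position*. This holds for almost all $\Theta_t$.

Given $\pi$, let $M_t^\pi$ be the unique unit lower-triangular matrix such that row $l$ of $M_t^\pi\Theta_t$ vanishes on $S_{t,l-1}$ for every $l$.

**Definition 2.** The *causal effect* of the channel $f$ under $\pi$ is $\tau^\pi(f)=\tau(f;M^\pi)$.

To see why this effect is causal, set all variables that precede $x_{l,t}$ by deleting their equations. Keep the other disturbances at zero, and let the rest of the economy reach equilibrium. The disturbance term in row $l$ of (4) is then zero. Each edge into $x_{l,t}$ is therefore the equilibrium response to an intervention on its origin, with the other preceding nodes held fixed. No variance enters.

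These effects account for all feedback. A *route* is a walk from the shock to the outcome in the cyclic graph of the structural equations. Its *trace* retains a visit only if all subsequent visits are to nodes later in the ordering. The trace of a route is a path.

**Lemma 1.** *Suppose that equation $\pi_t(l)$ can be solved for $x_{l,t}$ for all $l,t$, giving $x=\Gamma x+\gamma\xi$ plus disturbances. Suppose also that the matrix of absolute values $|\Gamma|$ has spectral radius below one. Then $\pi$ is an assignment, and the causal effect of a path is the sum of the effects of all routes with that trace.*

The ordering thus decides which variable receives the credit for a route that visits several. The assignment decides what the routes are. The results below do not need the hypotheses of Lemma 1.

### 3.3 Separable Channels

**Definition 3.** A channel $f$ is *separable* if
$$f(p\cup\{i,j\})+f(p)=f(p\cup\{i\})+f(p\cup\{j\}) \tag{5}$$
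whenever $i<m<j<n$ are nodes of the same date and the path $p$ contains $m$ and $n$ but neither $i$ nor $j$. The node $n$ may be the outcome.

In words, a detour before $m$ must not interact with a detour after $m$ within the same date. Interactions across dates are unrestricted. The following channels are separable.

1. Every channel when $K\le3$, since the condition is then empty.
2. Every *single-edge channel*, consisting of the paths that use a given edge. If both $i$ and $j$ could affect the use of the edge, then $m$ lies strictly between its endpoints and the edge is not used.
3. Every channel that depends only on whether the path meets $\mathcal N_t$, $t=0,\dots,h$, where each $\mathcal N_t$ is a set of consecutive variables at date $t$. If $\mathcal N_t$ contains $i$ and $j$, it already contains $m$.
4. Every channel that depends only on the first and last node visited at each date, since adding $j$ changes neither.

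## 4 Main Results

### 4.1 TCA as an Average of Causal Effects

**Theorem 1.** *In every economy there is a probability distribution $\mu=\mu_0\otimes\dots\otimes\mu_h$ on assignments such that*
$$\hat\tau(f)=\sum_\pi\mu(\pi)\,\tau^\pi(f)$$
*for every outcome and every separable channel $f$. The factor $\mu_t$ depends only on $(\Theta_t,D_t)$, and for $|S|=l$ it satisfies*
$$\mu_t(S_{t,l}=S)=\frac{\big(\det(\Theta_t)_{[l],S}\big)^2\prod_{k\in S}(D_t)_{kk}}{\det(\Sigma_t)_{[l],[l]}}. \tag{6}$$

Because the weights are common to all separable channels, comparisons are preserved as well as signs. If one separable channel is stronger than another under every assignment, it is stronger under TCA. For $l=1$, the weight (6) on equation $k$ is the share of disturbance $k$ in the innovation variance of the first variable.

### 4.2 The Limits of a Single Identified Shock

**Theorem 2.**

*(i) Let $f$ be a channel that is not separable. There is an economy in which no probability distribution on assignments reproduces both $\hat\tau(f)$ and the TCA effects of all single-edge channels to all outcomes. If $h=0$, this economy is an SVAR. For $h>0$, its coefficients may depend on the date.*

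*(ii) Let $h=0$, let $\mathcal N$ be a nonempty set of variables preceding the outcome, and let $f$ consist of the paths that meet $\mathcal N$. If $\mathcal N$ is consecutive, then $\min_\pi\tau^\pi(f)\le\hat\tau(f)\le\max_\pi\tau^\pi(f)$ in every economy. Otherwise, there is an SVAR in which $\hat\tau(f)<0<\min_\pi\tau^\pi(f)$.*

Separable channels therefore form the largest class that contains the single-edge channels and always has a common causal representation. The next result shows that this limit is not peculiar to TCA.

**Theorem 3.** *Fix a channel $f$. Let $T$ be any function of $(C,v,\Sigma_0,\dots,\Sigma_h)$ such that $\min_\pi\tau^\pi(f)\le T\le\max_\pi\tau^\pi(f)$ in every economy. Then $T=\hat\tau(f)$.*

Theorem 3 describes a researcher who knows the reduced form and the responses to the shock, but not which equations the shock enters. For this researcher, TCA is the only way to report an average of causal effects for a separable channel. By Theorem 2(i), no method extends the common representation to any further channel.

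### 4.3 Dependence on Shock Variances

**Theorem 4.** *Fix $C$, $v$ and $\Theta_0,\dots,\Theta_h$, and let $D_0,\dots,D_h$ vary freely.*

*(i) Let $\pi$ be an assignment, and give disturbance $\pi_t(l)$ the variance $\delta^l$. Then $\hat\tau(f)\to\tau^\pi(f)$ as $\delta\to0$, for every channel $f$.*

*(ii) If $f$ is separable, the closure of the set of values of $\hat\tau(f)$ is*
$$\Big[\min_\pi\tau^\pi(f),\ \max_\pi\tau^\pi(f)\Big].$$
*If, in addition, $f$ depends only on the nodes visited at one date, the same interval is obtained with $D_0=\dots=D_h$.*

*(iii) Suppose the economy is in general position. Write $\Theta_tD_t^{1/2}=L_tU_t$, where $L_t$ is the Cholesky factor of $\Sigma_t$. Then, for every channel $f$,*
$$\hat\tau(f)=\sum_\pi\omega(\pi)\,\tau^\pi(f),\qquad\omega(\pi)=\prod_{t=0}^h\frac{\operatorname{sgn}(\pi_t)\prod_l(U_t)_{l,\pi_t(l)}}{\det U_t}.$$
*These weights sum to one but may be negative.*

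*(iv) If $f$ is separable or the economy is in general position, then $\hat\tau(f)$ is independent of $D_0,\dots,D_h$ if and only if all assignments give $f$ the same causal effect.*

A decomposition that is free of variances is thus available to anyone who knows the model and commits to an assignment. It cannot be obtained from one shock alone. By Theorems 3 and 4(i), a method that uses only that information and always stays within the causal range must depend on the variances whenever the assignments disagree.

### 4.4 Identification of Causal Dispersion

For each $t$, let $\mathcal N_t$ be a set of consecutive variables preceding the outcome $y$. Let $\ell_t$ be its last element, with $\ell_t=0$ if it is empty. Let $N_t$ be the diagonal matrix that selects $\mathcal N_t$, and let $J_l$ denote the first $l$ rows of the identity matrix. Define
$$\Pi_t=\Sigma_tJ_{\ell_t}'(J_{\ell_t}\Sigma_tJ_{\ell_t}')^{-1}J_{\ell_t},\qquad R_t=\Sigma_t-\Pi_t\Sigma_t,\qquad W_t=N_t\Sigma_t^{-1}\Pi_tN_t,$$
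with $\Pi_t=0$ if $\ell_t=0$. In stacked form, put
$$F=\operatorname{diag}(I-\Pi_tN_t),\qquad H=(I-FC)^{-1},\qquad\hat a=v+CHFv.$$
Finally, define $V$ and $\kappa_0,\dots,\kappa_h$ by
$$V=H\operatorname{diag}(\kappa_tR_t)H',\qquad\kappa_t=\hat a_t'W_t\hat a_t+\operatorname{tr}\big(W_t(CVC')_{tt}\big). \tag{7}$$
The block $(CVC')_{tt}$ involves only $\kappa_s$ with $s<t$. Hence (7) is a forward recursion, and it uses only the inputs of TCA.

**Theorem 5.** *Let $f$ consist of the paths to $y$ that meet at least one $\mathcal N_t$. Under the distribution $\mu$ of Theorem 1,*
$$\operatorname{Var}_\mu\tau^\pi(f)\le V_{yy},$$
*with equality in general position.*

For these channels, one identified shock generically reveals both the mean and the variance of the causal effects, without identifying any other column of $\Theta_t$. Suppose $\hat\tau(f)\ne0$. By Cantelli's inequality, the assignments whose causal effect has the same sign as TCA carry weight at least
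$$\frac{\hat\tau(f)^2}{\hat\tau(f)^2+V_{yy}}. \tag{8}$$

## 5 Implications for Empirical Applications

### 5.1 Monetary Policy in an SVAR

WLSW order the federal funds rate first and measure the effect through its impact response, which we denote by $\phi_1$. This channel is separable and concerns one date. Let $\theta_{1k}$ be the impact response of the rate to shock $k$, let $\theta_{yk}$ be the response of the outcome at the chosen horizon, and let $d_k$ be the variance of shock $k$. Theorem 1 becomes
$$\hat\tau(f)=\sum_{k:\,\theta_{1k}\neq0}\frac{d_k\theta_{1k}^2}{\sum_jd_j\theta_{1j}^2}\cdot\phi_1\frac{\theta_{yk}}{\theta_{1k}}.$$
The causal effect in term $k$ is the part of the response that disappears when shock $k$ is used to hold the rate fixed on impact. When $k$ is the shock of interest itself, this is the whole impulse response. A shock that explains most of the innovation in the first variable therefore has most of its weight on complete transmission through that variable.

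Let $\rho\ne0$ be the correlation between the innovation in the rate and the date-zero revision in the forecast of the outcome. Recursion (7) gives
$$V_{yy}=\hat\tau(f)^2\,\frac{1-\rho^2}{\rho^2},$$
so the bound (8) equals $\rho^2$ when $\phi_1\neq0$. This single reduced-form number can be reported alongside the decomposition.

### 5.2 Fiscal News and the New Keynesian Model

The other two applications of WLSW have three variables each. All of their channels are therefore separable, including the dynamic consumption and investment channels. In the models that WLSW maintain, these decompositions are averages of causal decompositions at every horizon. In larger systems the guarantee is no longer automatic, and the variables that make up one channel should be placed next to each other.

In their New Keynesian model, WLSW reduce the role of variances by making the two non-monetary shocks very small. Formula (6) shows what this does, provided that the monetary shock moves consumption on impact. In the limit, the monetary disturbance is assigned to consumption, because consumption is ordered first. Up to two assignments per date remain, and their weights depend on the ratio of the two small variances. The device thus selects among causal assignments, and it need not select a unique one.

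## 6 Conclusion

TCA has more causal content than its construction suggests. For separable channels it averages, with one set of non-negative weights, the causal effects that the structural equations admit. No other function of the same information does so, and no further channel can be added. Its sensitivity to shock variances reflects the disagreement among these causal effects.

The results have three limits. First, when a channel restricts several dates, the average includes assignments that change over time. The bounds in Theorem 4(ii) remain valid under constant variances, but for such channels we prove sharpness only under date-specific ones. Second, Theorem 2(i) concerns a common representation, and beyond impact it uses date-dependent coefficients. It does not say that each non-separable channel, taken alone, can leave its causal range. Third, the disturbances of an SVAR are surprises, so the interventions are unanticipated, as in Sims and Zha (2006). Announced interventions are covered only when they are written into the system, for example by stacking a finite horizon of expected paths and news shocks into a single date.

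## Appendix A Proofs of Main Theorems

### A.1 Projections and Path Sums

We first consider one date and drop its index. Write $\Theta D^{1/2}=LU$, with $L$ the Cholesky factor of $\Sigma$ and $U$ orthogonal. Then $\hat M=\operatorname{diag}(L)L^{-1}$. The right side of (6) equals
$$\nu_l(S)=(\det U_{[l],S})^2,$$
which is a probability distribution by the Cauchy–Binet formula.

For a unit lower-triangular $M$, define $P_l(M)=M^{-1}J_l'J_lM$, with $P_0=0$. This is the projection onto the span of the first $l$ columns of $M^{-1}$ along the kernel of $J_l$. It satisfies $J_lP_l=J_l$ and
$$P_l-P_{l-1}=M^{-1}e_le_l'M,\qquad e_l'M=e_l'(P_l-P_{l-1}). \tag{A.1}$$

For TCA,
$$\hat P_l:=P_l(\hat M)=LJ_l'J_lL^{-1}=\Sigma J_l'(J_l\Sigma J_l')^{-1}J_l.$$
For an assignment with $S_l=S$, the matrix $M^\pi\Theta_{\cdot,S}$ vanishes below row $l$. The range of $P_l(M^\pi)$ is therefore spanned by $\Theta_{\cdot,S}$, and
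$$P_l(M^\pi)=P^S:=\Theta_{\cdot,S}\,\Theta_{[l],S}^{-1}J_l=L\,U_{\cdot,S}\,U_{[l],S}^{-1}J_lL^{-1}. \tag{A.2}$$

The first lemma restates the single-regression identities credited in Section 1 in the form that we need.

**Lemma A.1.** *Let $S\sim\nu_l$ and $\Delta=P^S-\hat P_l$. Then $\mathbb E\Delta=0$. For every vector $a$,*
$$\mathbb E[\Delta aa'\Delta']\preceq(a'\Sigma^{-1}\hat P_la)\,(\Sigma-\hat P_l\Sigma),$$
*with equality if $\nu_l$ has full support.*

*Proof.* By (A.2), the matrix $L^{-1}\Delta L$ vanishes except in entries $(j,k)$ with $k\le l<j$. By Cramer's rule, such an entry equals $X_{jk}(S)/X_0(S)$. Here $X_0(S)=\det U_{[l],S}$, and $X_{jk}(S)$ is the same determinant with row $k$ of $U$ replaced by row $j$.

The rows of $U$ are orthonormal. By Cauchy–Binet, the functions $X_0$ and $X_{jk}$ are therefore orthonormal when summed over all $l$-subsets $S$. The mean of entry $(j,k)$ is $\sum_SX_0X_{jk}=0$.

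For a vector $c$, put $\alpha=L^{-1}a$ and $\beta=L'c$. Then
$$\mathbb E(c'\Delta a)^2=\sum_{S:\,X_0(S)\ne0}\Big(\sum_{k\le l<j}\beta_j\alpha_kX_{jk}(S)\Big)^2\le\sum_{k\le l}\alpha_k^2\sum_{j>l}\beta_j^2,$$
with equality if no $S$ is omitted. The two factors are $a'\Sigma^{-1}\hat P_la$ and $c'(\Sigma-\hat P_l\Sigma)c$. ∎

**Lemma A.2.** *There is a random assignment such that $S_l\sim\nu_l$ for every $l$.*

*Proof.* For a subspace of $\mathbb R^K$ with an orthonormal basis given by the rows of $Y$, the associated determinantal measure gives a set $S$ of size equal to its dimension the mass $(\det Y_{\cdot,S})^2$. Lyons (2003, Theorem 6.2) proves that the measure of a subspace is stochastically dominated by that of any subspace containing it. By Strassen (1965), the two random sets can then be coupled so that the first is contained in the second.

Apply this to the spans of the first $l$ and the first $l+1$ rows of $U$, and join the couplings into a Markov chain $S_1\subset\dots\subset S_K$. Let $\pi(l)$ be the element of $S_l\setminus S_{l-1}$. Almost surely $\nu_l(S_l)>0$ for all $l$, so $\pi$ is an assignment. ∎

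Next, consider a graph with a source $0$ and nodes $1,\dots,K$. Given a vector $\phi$, the edge $0\to l$ has coefficient $(M\phi)_l$ and the edge $k\to l$ has coefficient $-M_{lk}$. Identify a path from $0$ to $n$ with its set $q\subseteq[n-1]$ of intermediate nodes. For a real function $g$ of $q$, let $\sigma(g,n,\phi;M)$ be the sum of the path effects weighted by $g$. Call $g$ separable if it satisfies (5).

**Lemma A.3.** *A separable $g$ is a linear combination of indicators of single-edge channels. Moreover, $\sigma(g,n,\phi;M)$ is then a linear function of $P_1(M),\dots,P_K(M)$, with coefficients that do not depend on $M$.*

*Proof.* Take $q=\{q_1<\dots<q_r\}$ and $s\ge2$. Apply (5) with $m=q_{s-1}$ and $j=q_s$ to remove $q_1,\dots,q_{s-2}$ one at a time. This gives
$$g(\{q_1,\dots,q_s\})-g(\{q_1,\dots,q_{s-1}\})=g(\{q_{s-1},q_s\})-g(\{q_{s-1}\}).$$
Summing over $s$ shows that $g(q)$ is the sum of the following numbers over the edges of the path, where $0<k<l<n$ in the second expression:
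$$c_{0l}=g(\{l\}),\qquad c_{kl}=g(\{k,l\})-g(\{k\}),\qquad c_{kn}=0,\qquad c_{0n}=g(\emptyset).$$
This proves the first claim.

The effects of all paths from $0$ to $k$ sum to $\phi_k$, and those from $l$ to $n$ sum to $(M^{-1})_{nl}$. By (A.1), the channel through the edge $k\to l$ has effect
$$-\phi_kM_{lk}(M^{-1})_{nl}=-\phi_k\,(P_l-P_{l-1})_{nk}.$$
The channel through $0\to l$ has effect $(M\phi)_l(M^{-1})_{nl}=e_n'(P_l-P_{l-1})\phi$. Both are linear in the projections. ∎

**Lemma A.4.** *Fix a date $t$ and the matrices $M_s$, $s\ne t$. As a function of $M_t$, the effect $\tau(f;M)$ is a constant plus a linear combination of terms $\sigma(g,n,\phi;M_t)$, in which $g$, $n$, $\phi$ and the coefficients do not depend on $M_t$. If $f$ is separable, so is each $g$. If $f$ does not depend on the nodes visited at date $t$, then $\tau(f;M)$ does not depend on $M_t$.*

*Proof.* Only edges that end at date $t$ involve $M_t$. Paths that skip this date give the constant. Group the other paths by their part before date $t$, their last node $n$ at date $t$, and their part after date $t$.

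Within a group, the edge that enters date $t$ at node $l$ has coefficient $(M_t\phi)_l$. The vector $\phi$ is $v_t$ if that edge leaves the shock, and otherwise it is a column of some $C_{ts}$. The remaining edges outside date $t$ contribute a common factor. The function $g$ is the restriction of $f$ to the group, so it inherits (5). If $f$ ignores date $t$, then $g$ is constant and $\sigma=g\phi_n$. ∎

### A.2 Proofs of Main Results

**Proof of Lemma 1.** Every principal submatrix of $|\Gamma|$ has spectral radius below one. Hence all principal minors of $I-\Gamma$ are nonzero. By Jacobi's identity for complementary minors, $\pi$ is an assignment.

Number the nodes of all dates consecutively. Setting the variables before node $l$ and solving the remaining equations gives
$$x_{\ge l}=\sum_{r\ge0}(\Gamma_{\ge l,\ge l})^r\,(\Gamma_{\ge l,<l}\,x_{<l}+\gamma_{\ge l}\,\xi).$$
The causal coefficient on $k\to l$ is therefore the sum over the walks from $k$ to $l$ whose nodes after the first are all at least $l$.

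Cutting a route at the visits retained by its trace produces one such walk for each edge of the trace. Conversely, joining such walks along a path produces a route with that trace. All sums converge absolutely, so they can be multiplied term by term. ∎

**Proof of Theorem 1.** Draw $\pi_0,\dots,\pi_h$ independently, each as in Lemma A.2. This gives (6). Let $f$ be separable and hold the matrices of all dates other than $t$ fixed. By Lemmas A.3 and A.4, $\tau(f;M)$ is affine in $P_1(M_t),\dots,P_K(M_t)$. By (A.2) and Lemma A.1,
$$\mathbb E\,P_l(M_t^\pi)=P_l(\hat M_t)\quad\text{for every }l.$$
Integrating over $\pi_t$ therefore replaces $M_t^\pi$ by $\hat M_t$. Doing so for each date in turn yields $\hat\tau(f)$. ∎

**Proof of Theorem 2(i).** Suppose (5) fails at $i<m<j<n$ and $p$. We may take $n$ to be the first node of $p$ after $j$. Let $m_1<\dots<m_r$ be the nodes of $p$ between $i$ and $j$. Let $o$ be the last node of $p$ before $i$, with $x_o=\xi$ if this is the shock. Call $i,m_1,\dots,m_r,j,n$ the *core*.

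Take $\theta_1,\dots,\theta_4$ and the disturbances of (1), with their variances, and put $\tilde u=(u_1,u_2+x_o,u_3,u_4)'$. Let $\eta_1,\dots,\eta_{r-1}$ be further disturbances with variance $\delta$. Define
$$x_i=\theta_1\tilde u,\quad x_{m_r}=\theta_2\tilde u,\quad x_j=\theta_3\tilde u,\quad x_n=\theta_4\tilde u,\quad x_{m_s}=x_{m_{s+1}}+\eta_s\ \ (s<r).$$
Every other variable on $p$ equals its predecessor on $p$ plus its own disturbance. Every remaining variable equals its own disturbance. These disturbances have unit variance. The system satisfies Assumption 1, and $x_o,x_i,x_{m_1},\dots,x_{m_r}$ all respond to the shock by one unit. The shock enters exactly as one of the disturbances does, so for $h=0$ the system is an SVAR.

*Step 1: reduction to the core.* The disturbance of a variable outside the core affects no earlier variable. It also equals that variable, less its predecessor if it has one. Nonsingularity in Definition 1 therefore forces this disturbance to be assigned to its own variable. It is also the TCA residual of that variable.

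Under TCA and under every assignment, the only nonzero edges into nodes outside the core are thus the edges of $p$, with coefficient one. The edges into the core are those of the core system alone, with $x_o$ as its shock.

*Step 2: the limit of TCA.* Given a graph on four variables, its *stretched* version puts them at $i,m_1,j,n$ and replaces the second by the chain $m_1\to\dots\to m_r$ with unit coefficients. Edges into the second variable end at $m_1$, and edges out of it start at $m_r$.

As $\delta\to0$, the TCA graph of the core converges to the stretched TCA graph of (1). To check this, set $x_o=0$. The regression of $x_{m_1}$ on $x_i$ is unaffected by the $\eta$'s. The regressions for $x_j$ and $x_n$ use $x_{m_r}$ and no other chain variable, because the differences along the chain are uncorrelated with $u$. For the same reason, the regression for $x_{m_{s+1}}$ uses only $x_i$ and $x_{m_s}$. Its coefficients tend to $(0,1)$, because $\theta_1$ and $\theta_2$ are linearly independent. The edges from $o$ are determined by these coefficients through (4).

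Suppose that, for every $\delta>0$, some distribution reproduces the effects listed in the theorem. The assignments are finite in number, and neither they nor their causal effects depend on $\delta$. A subsequential limit $\mu^*$ then reproduces the same effects in the limiting graph.

*Step 3: the support of $\mu^*$.* The variable $x_i$ is always assigned one of $u_1,\dots,u_4$. Call an assignment *regular* if the same holds for $x_{m_1}$. If $r=1$, every assignment is regular.

If $r\ge2$, consider the channel through $m_1$ with outcome $m_r$. It is a sum of single-edge channels, and its effect in the limiting graph is one. Its causal effect is entry $(m_r,m_1)$ of $(M^\pi)^{-1}$. By (A.2), this is the response of $x_{m_r}$ when the two disturbances assigned to $x_i$ and $x_{m_1}$ are used to set $x_i=0$ and $x_{m_1}=1$. For a regular assignment the response is one. Otherwise only some $\eta_s$ moves, and the response is zero. Hence $\mu^*$ is supported on regular assignments.

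Since $x_{m_s}-x_{m_{s+1}}=\eta_s$, the disturbance $\eta_s$ must be assigned at or before $m_{s+1}$. By induction, a regular assignment gives $\eta_s$ to $m_{s+1}$ for every $s$. Its graph is therefore the stretched graph of an assignment for (1).

*Step 4: contradiction.* In all the stretched graphs, only eight paths to the outcome can have a nonzero effect. They follow $p$ up to $o$, visit any selection of $i$, the whole chain and $j$, and follow $p$ from $n$ onwards. Thus $f$ restricts to a function $g$ on the subsets of $\{1,2,3\}$.

With four variables, separability is the single linear condition
$$\Lambda(g):=g(\{1,2,3\})+g(\{2\})-g(\{1,2\})-g(\{2,3\})=0.$$
By the choice of $p$, we have $\Lambda(g)\ne0$. Let $g_0$ indicate the paths through node 1 but not node 3, and put $c=\Lambda(g_0)/\Lambda(g)$. Then $g_0-cg$ is separable. By Lemma A.3 it is a combination of single-edge channels, each of which is the restriction of a single-edge channel in the full graph.

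It follows that $\mu^*$ also reproduces the effect of $g_0$. This effect is $\chi$, which is non-negative under every assignment and negative under TCA by (2). The contradiction shows that the required economy is obtained for some $\delta>0$. ∎

**Proof of Theorem 2(ii).** If $\mathcal N$ is consecutive, then $f$ is separable and Theorem 1 applies. Otherwise choose $i<m<j$ with $i,j\in\mathcal N$ and $m\notin\mathcal N$. Place the strict version of (1), with outcome $x_4+x_1/400$, at the nodes $i,m,j,y$. Let every other variable equal its own disturbance. As in Step 1, these variables carry no effect.

Let the shock enter as $u_1$ does. It moves $x_i$ by one unit and does not move $x_j$. The paths through $j$ then have total effect zero, so the effect of $f$ is $\chi+1/400$. This is at least $1/400$ under every assignment. Under TCA it is $1/400-5/1369<0$. ∎

**Proof of Theorem 3.** Given $(C,v,\Sigma_0,\dots,\Sigma_h)$, consider the economy with $\Theta_t=L_t$ and $D_t=I$. The function $T$ and the effect $\hat\tau(f)$ take the same values there as in the original economy. The first $l$ rows of $L_t$ vanish outside the first $l$ columns, so the identity is the only assignment. For it, $M_t^\pi L_t$ is both lower and upper triangular, and hence $M_t^\pi=\hat M_t$. The causal range is the single point $\hat\tau(f)$, which forces $T=\hat\tau(f)$. ∎

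**Proof of Theorem 4.** (i) The numerator of (6) is a constant times $\delta$ raised to the sum of the positions of the elements of $S$ in $\pi_t$. This exponent is uniquely minimised by $S=S_{t,l}$, whose constant is nonzero. The distribution (6) therefore concentrates on that set. By Lemma A.1, $P_l(\hat M_t)\to P_l(M_t^\pi)$ for all $l$. By (A.1), $\hat M_t\to M_t^\pi$.

(ii) By Theorem 1, the values of $\hat\tau(f)$ lie in the stated interval. They form a connected set, being the continuous image of a connected set. By (i), they approach both endpoints. If $f$ concerns only date $t$, Lemma A.4 shows that $\hat\tau(f)$ depends on the variances only through $D_t$.

(iii) The weights sum to one by the Leibniz formula. Consider one date, and let $\omega$ denote its factor. We claim that, for each $l$ and fixed $\pi(l+1),\dots,\pi(K)$,
$$\sum_{\pi(1),\dots,\pi(l)}\omega(\pi)\,e_l'M^\pi=\Big(\sum_{\pi(1),\dots,\pi(l)}\omega(\pi)\Big)e_l'\hat M. \tag{A.3}$$

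The set $S=S_l$ is fixed in this sum. Put $X=U_{[l],S}$, which is nonsingular. By cofactor expansion, the permutations with $\pi(l)=k$ have total weight $cX_{lk}(X^{-1})_{kl}$, where $c$ does not depend on $k$. These totals sum to $c$. General position gives $(X^{-1})_{kl}\ne0$.

For such a permutation, let $z$ be the row vector formed by the first $l$ entries of $e_l'M^\pi L$; the other entries are zero. Then $zX$ vanishes outside column $k$, and $z_l=L_{ll}$. Therefore
$$z=L_{ll}\,\frac{(X^{-1})_{k,\cdot}}{(X^{-1})_{kl}}.$$
The weighted sum of these vectors is $cL_{ll}\sum_kX_{lk}(X^{-1})_{k,\cdot}=cL_{ll}e_l'$. Since $e_l'\hat ML=L_{ll}e_l'$, this proves (A.3).

The effect of a path is a product of linear functions of distinct rows of the matrices $M_t$. Row $l'$ of $M^\pi$ depends only on $S_{l'-1}$, and hence only on $\pi(l'),\dots,\pi(K)$. We can therefore apply (A.3) to the first row that the path uses at a given date, while the later rows stay fixed. This replaces that row by its TCA counterpart. Repeating the step for the remaining rows and dates, and summing over paths, proves (iii).

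(iv) If $\hat\tau(f)$ is independent of the variances, then by (i) every $\tau^\pi(f)$ equals it. The converse follows from Theorem 1 for separable $f$, and from (iii) in general position. ∎

**Proof of Theorem 5.** Fix an assignment. For each node, let the corresponding entry of $z$ be the total effect of the paths to that node that avoid all the sets $\mathcal N_t$. Then $\tau^\pi(f)$ is the impulse response of $y$ minus $z_y$, so it has the same variance as $z_y$.

Put $a_t=v_t+\sum_{s<t}C_{ts}z_s$. The vector $z_t$ vanishes on $\mathcal N_t$. Splitting paths at their last edge gives $e_l'M_t^\pi(z_t-a_t)=0$ for $l\notin\mathcal N_t$. This triangular system has the unique solution
$$z_t=a_t-P_{\ell_t}(M_t^\pi)N_ta_t. \tag{A.4}$$
Indeed, (A.4) vanishes on $\mathcal N_t$ because $J_{\ell_t}P_{\ell_t}=J_{\ell_t}$. It also gives $M_t^\pi(z_t-a_t)=-J_{\ell_t}'J_{\ell_t}M_t^\pi N_ta_t$, which is zero in the rows before $\mathcal N_t$ and in the rows after it. Since $\mathcal N_t$ is consecutive, there are no other rows outside it.

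Now let $\pi\sim\mu$, and define $\zeta_t=-\big(P_{\ell_t}(M_t^\pi)-\Pi_t\big)N_ta_t$. Stacking (A.4) gives $z=F(v+Cz)+\zeta$. Hence
$$z=HFv+H\zeta,\qquad a=\hat a+CH\zeta.$$

The vector $a_t$ depends only on $\pi_0,\dots,\pi_{t-1}$, which are independent of $\pi_t$. By Lemma A.1, the $\zeta_t$ are martingale differences, and
$$\operatorname{Var}\zeta_t\preceq\mathbb E[a_t'W_ta_t]\,R_t=\big(\hat a_t'W_t\hat a_t+\operatorname{tr}(W_t\operatorname{Var}a_t)\big)R_t.$$

The matrices $W_t$ and $R_t$ are positive semidefinite. If $\operatorname{Var}\zeta_s\preceq\kappa_sR_s$ for all $s<t$, then $\operatorname{Var}a_t\preceq(CVC')_{tt}$, and so $\operatorname{Var}\zeta_t\preceq\kappa_tR_t$. By induction, $\operatorname{Var}z\preceq V$. In general position, Lemma A.1 holds with equality, and so does every inequality above. ∎
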